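# A Short Proof of the Expressive Power of Equivariant Subgraph Aggregation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Subgraph Aggregation Networks (ESAN) process a graph through a bag of its subgraphs. Bevilacqua et al. (2022) proved that two associated refinement procedures, DS-WL and DSS-WL, are strictly stronger than the Weisfeiler–Leman (WL) test, and that the networks attain the power of these procedures. We give a short, self-contained proof of both theorems. For the first, we read the WL colors directly off the subgraph colors, and we use a single six-node pair of graphs for all four standard policies. For the second, we write down one ReLU layer in closed form whose outputs can be summed without loss of information. The resulting networks have integer weights. They use two layers per round of DSS-WL and one per round of DS-WL, where the original construction uses ten and five.

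## 1 Introduction

A message-passing neural network (MPNN) cannot separate two graphs on which the WL test fails (Xu et al., 2019; Morris et al., 2019). ESAN (Bevilacqua et al., 2022) overcomes this by passing messages on many subgraphs of the input. Its guarantee has two parts: the tests DS-WL and DSS-WL are strictly stronger than WL, and the architectures DS-GNN and DSS-GNN can reproduce them. The original proof takes about a dozen lemmas, an analysis of circulant graphs, and an external memorization theorem for ReLU networks. **How much of this is needed?**

**Our approach.** The combinatorial part needs no auxiliary lemma. A DSS-WL color of a node, taken in any one subgraph, already determines its WL color in the same round. For DS-WL, it suffices to look at a subgraph with the most edges. A hexagon and two triangles then give strictness for all four standard policies.

The neural part needs one lemma. Given a finite set $Z$ of integer vectors, use the neuron

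$$z\mapsto \mathrm{ReLU}\big(1+\langle p,z-p\rangle\big)$$

for each $p\in Z$. It equals $1$ at $p$ and vanishes at every other point of $Z$ that is no longer than $p$. Hence the outputs of this layer are linearly independent, and a sum of them reveals its summands. We use this same formula in every layer and in the set encoder.

**Main contributions.** We give (1) a direct proof of Theorem 1 of Bevilacqua et al., for all their policies and every ego-network depth; and (2) a proof of their Theorem 2, for the same ReLU architecture, with explicit weights and one fifth of the message-passing layers. The theorems are theirs, and our contribution is the argument. It relies on no outside result.

## 2 The ESAN framework

**Setup.** Graphs are finite, simple, nonempty and node-labeled. An unlabeled graph has a constant label. We write $\mathcal N_G(v)$ for the neighborhood of $v$ in $G$, and $\{\!\{\cdot\}\!\}$ for a multiset, or *bag*.

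A *policy* $\pi$ assigns to $G=(V,E)$ a finite nonempty bag $\pi(G)$ of subgraphs $S=(V,E_S)$ with $E_S\subseteq E$, and commutes with isomorphisms. As in the original paper, all subgraphs keep the node set $V$. A subgraph may have a marked root. The *initial color* $c^0_{v,S}$ consists of the label of $v$ and a bit saying whether $v$ is marked in $S$.

### 2.1 Architectures for bags of subgraphs

The input feature $h^0_{v,S}$ is the one-hot encoding of $c^0_{v,S}$. A **DSS-GNN** layer computes

$$
z^\ell_{v,S}=\Big(h^\ell_{v,S},\ \sum_{u\in\mathcal N_S(v)}h^\ell_{u,S},\ \sum_{R\in\pi(G)}h^\ell_{v,R},\ \sum_{w\sim v}\,\sum_{R\in\pi(G)}h^\ell_{w,R}\Big),
\qquad
h^{\ell+1}_{v,S}=\mathrm{ReLU}\big(W^\ell z^\ell_{v,S}+b^\ell\big), \tag{1}
$$

where $w\sim v$ means that $wv$ is an edge of some member of $\pi(G)$. Splitting $W^\ell$ into four blocks gives the layer used in the original proof, with GraphConv encoders and maximum aggregation of adjacency matrices. A **DS-GNN** layer keeps only the first two blocks of $z^\ell_{v,S}$.

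After the last layer, a *readout* pools the multiset of node features of each subgraph. A *set encoder*, such as DeepSets (Zaheer et al., 2017), then pools the multiset of readouts.

For upper bounds we allow DS-GNN an arbitrary *MPNN base encoder*. This means that $h^{\ell+1}_{v,S}$ may be any function of $h^\ell_{v,S}$ and $\{\!\{h^\ell_{u,S}:u\in\mathcal N_S(v)\}\!\}$.

### 2.2 Selection policies

There are four standard policies.

- **ND** has one subgraph per node, in which the edges at that node are deleted.
- **ED** has one subgraph per edge, in which that edge is deleted.
- **EGO**, of depth $r\ge1$, has one subgraph per node, which keeps the edges induced by the ball of radius $r$ around that node.
- **EGO+** is EGO with the center of the ball marked.

The *augmented* policy $\widehat\pi$ adds $G$ itself to $\pi(G)$. A policy is *edge-covering* if each edge of $G$ lies in some member of $\pi(G)$. In that case $w\sim v$ in (1) is adjacency in $G$.

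On a graph with at most one edge, ND or ED may lose the edge or return an empty bag. In these degenerate cases we add $G$ to the bag. All the policies above are then edge-covering.

### 2.3 Related work

**The original proof.** Bevilacqua et al. (2022) compare DSS-WL with WL through multisets of colors taken across the bag, and return to individual subgraphs one round later. A stronger induction hypothesis removes this detour. Two ingredients of our proof come from their paper. One is the use of edge counts to locate $G$ in an augmented bag. The other is the pair of a hexagon and two triangles, which they use for ED, while treating the other policies with circulant graphs. Their networks restore one-hot encodings by repeatedly invoking a memorization result of Yun et al. (2019).

**Simulating color refinement.** The idea of keeping distinct features linearly independent is due to Morris et al. (2019). Geerts et al. (2020) used it to simulate a WL round with one ReLU layer. These proofs first encode the aggregated vectors as distinct scalars and then choose thresholds to obtain a nonsingular matrix. Triangular activation matrices are also standard in interpolation (C. Zhang et al., 2017; Huang, 2022). Our Lemma 1 is a closed-form version of this device, in which ordering by Euclidean norm removes both the encoding step and the choice of thresholds.

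Amir et al. (2023) and Bravo et al. (2024) achieve width one for ordinary MPNNs. Their constructions need analytic activations, so they do not apply to (1).

**Later work on subgraph networks.** Qian et al. (2022) match networks and tests without aggregation across subgraphs. B. Zhang et al. (2023) allow such aggregation, for policies with one subgraph per node and with arbitrary continuous update functions. They also show that composite sums like the last block of (1) add no power in their framework. The proof below handles every edge-covering policy, including ED, using only the layers (1).

## 3 Theoretical analysis

We recall the tests and state the results. The proofs are in Appendix A.

### 3.1 The refinement tests

Any injective hash function gives the same tests, so we take colors to be nested tuples. In WL, $a^0_v$ is the label of $v$, and

$$a^{t+1}_v=\big(a^t_v,\ \{\!\{a^t_w:w\in\mathcal N_G(v)\}\!\}\big),\qquad a^t_G=\{\!\{a^t_v:v\in V\}\!\}.$$

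**DSS-WL** starts from $c^0_{v,S}$ and sets $c^{t+1}_{v,S}=(c^t_{v,S},N^t_{v,S},C^t_v,M^t_v)$, where

$$
N^t_{v,S}=\{\!\{c^t_{u,S}:u\in\mathcal N_S(v)\}\!\},\qquad
C^t_v=\{\!\{c^t_{v,R}:R\in\pi(G)\}\!\},\qquad
M^t_v=\{\!\{C^t_w:w\in\mathcal N_G(v)\}\!\}.
$$

**DS-WL** sets $c^{t+1}_{v,S}=(c^t_{v,S},N^t_{v,S})$. In both tests, subgraphs and graphs receive the colors

$$c^t_S=\{\!\{c^t_{v,S}:v\in V\}\!\},\qquad c^t_G=\{\!\{c^t_S:S\in\pi(G)\}\!\}.$$

A test *separates* two graphs if their colors differ in some round. This is the notion used in the original proofs, and Appendix A.4 discusses early stopping. A network separates two graphs if its outputs on them differ.

### 3.2 Expressive power

The first theorem compares the two tests with WL. Let $C_6$ be the hexagon and $2C_3$ the disjoint union of two triangles.

**Theorem 1 (DS(S)-WL is strictly stronger than WL).**

1. *DSS-WL with any policy, and DS-WL with any augmented policy, separate every pair of graphs that WL separates.*
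2. *WL does not separate $C_6$ from $2C_3$. Both tests separate them under ND, ED, EGO and EGO+, at any depth, with or without augmentation.*

The second theorem transfers this power to networks.

**Theorem 2 (the networks attain the tests).**

1. *Let $\mathcal F$ be a family of graphs of bounded size with labels in a finite set, and let $T\ge0$. For every edge-covering policy, there is a DSS-GNN with $2T$ layers of the form (1) that separates all pairs in $\mathcal F$ separated by DSS-WL within $T$ rounds. For every policy, there is a DS-GNN with $T$ such layers that does the same for DS-WL. All weights are integers.*
2. *A DS-GNN with any MPNN base encoder separates only pairs that DS-WL separates under the same policy.*

The idea for part 1 is that each layer preserves the multisets behind its sums. Only $M^t_v$, a multiset of multisets, needs a second layer. Together the theorems give the guarantee for ESAN.

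**Corollary 1.** *DSS-GNN with any of the four standard policies, and DS-GNN with any of their augmentations, are strictly more powerful than MPNNs at separating graphs.*

## 4 Conclusion

The expressiveness theorems for ESAN follow from short inductions, one pair of six-node graphs, and one explicit ReLU layer. As in the original construction, the networks depend on the bound on graph size and may be very wide. We have reduced their depth, but make no claim that their width is optimal.

## Appendix A: Proofs for Section 3.2

### A.1 Preliminaries

We say that a quantity $f$ *determines* a quantity $g$ if $g=\varphi(f)$ for a single map $\varphi$, the same for all graphs, subgraphs and nodes under consideration. Applying $\varphi$ to each element shows that a multiset of values of $f$ then determines the corresponding multiset of values of $g$. In particular, in every test, the color of a graph determines its colors in all earlier rounds.

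### A.2 Power of the tests

**Proof of Theorem 1.** For part 1, it suffices to show that $c^t_G$ determines $a^t_G$ for each $t\ge1$.

*(DSS-WL)* We claim that $c^t_{v,S}$ determines $a^t_v$. This is clear for $t=0$. Suppose it holds for $t$. Any element of the nonempty multiset $C^t_w$ then gives $a^t_w$, so $M^t_v$ determines $\{\!\{a^t_w:w\in\mathcal N_G(v)\}\!\}$. Since $c^{t+1}_{v,S}$ contains $c^t_{v,S}$ and $M^t_v$, it determines $a^{t+1}_v$. This proves the claim, and hence any element of $c^t_G$ gives $a^t_G$.

*(DS-WL)* Erasing the marks from $c^t_{v,S}$ gives the WL color of $v$ in the labeled graph $(V,E_S)$. For $t\ge1$, the color $c^t_S$ also gives the degrees in $S$, and hence $|E_S|$. Choose an element of $c^t_G$ for which this number is largest. The bag contains $G$, so the chosen element comes from a subgraph with $E_S=E$. Erasing its marks gives $a^t_G$.

*(Strictness)* Both $C_6$ and $2C_3$ are 2-regular on six nodes, so WL does not separate them. In either subgraph test, $c^2_{v,S}$ gives the degree in $S$ of $v$ and of each of its neighbors in $S$. This is enough for all the policies, augmented or not.

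- Under ND and ED, the bag of $C_6$ has a member whose edges form a path on five or six nodes. The second node of the path has neighbors of degrees 1 and 2. In a subgraph of $2C_3$, two neighbors of a node always have equal degrees: 2 if they are adjacent, and 1 otherwise.
- Under EGO and EGO+, every member of the bag of $C_6$ has 2, 4 or 6 edges. Every ego-network of $2C_3$ has 3 edges. ∎

### A.3 Power of the networks

**Lemma 1.** *Let $Z\subset\mathbb Z^d$ be finite, and define*

$$\Phi_Z(z)=\Big(\mathrm{ReLU}\big(1+\langle p,z-p\rangle\big)\Big)_{p\in Z}.$$

*For finite multisets $A$ of elements of $Z$, the sum $\sum_{z\in A}\Phi_Z(z)$ determines $A$. In particular, $\Phi_Z$ is injective on $Z$.*

**Proof.** Suppose two different multisets have the same sum. Subtracting their multiplicities gives $\sum_{z\in Z}\lambda_z\Phi_Z(z)=0$ with some $\lambda_z\ne0$. Choose $p$ of largest Euclidean norm with $\lambda_p\neq0$. Every other $z$ with $\lambda_z\ne0$ satisfies

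$$2\langle p,z-p\rangle=\|z\|^2-\|p\|^2-\|z-p\|^2<0.$$

The integer $\langle p,z-p\rangle$ is therefore at most $-1$, so $\Phi_Z(z)_p=0$. Since $\Phi_Z(p)_p=1$, coordinate $p$ of the relation reads $\lambda_p=0$, a contradiction. ∎

Note that $\Phi_Z(z)=\mathrm{ReLU}(Wz+b)$, where $W$ has rows $p\in Z$ and $b_p=1-\|p\|^2$. Its weights are integers, and so are its values on $Z$.

**Proof of Theorem 2.**

*(Construction)* Define the layers one after another by

$$h^{\ell+1}_{v,S}=\Phi_{Z_\ell}\big(z^\ell_{v,S}\big),$$

where $Z_\ell$ is the set of all vectors $z^\ell_{v,S}$ that occur on graphs of $\mathcal F$. These are integer vectors, and there are finitely many because $\mathcal F$ is finite up to isomorphism.

On $\mathcal F$, any sum of features of one layer determines the multiset of its summands. This holds for the one-hot inputs, and for later layers by Lemma 1. The lemma also shows that $h^{\ell+1}_{v,S}$ determines $z^\ell_{v,S}$. Therefore:

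> $(\ast)$ The feature $h^{\ell+1}_{v,S}$ determines $h^\ell_{v,S}$ and the multiset of summands of each sum in $z^\ell_{v,S}$.

*(DS-GNN)* If $h^t_{v,S}$ determines $c^t_{v,S}$, then by $(\ast)$ the feature $h^{t+1}_{v,S}$ determines $(c^t_{v,S},N^t_{v,S})=c^{t+1}_{v,S}$. By induction, $h^T_{v,S}$ determines $c^T_{v,S}$.

*(DSS-GNN)* We show that $h^{2t}_{v,S}$ determines $c^t_{v,S}$. This is clear for $t=0$. Suppose it holds for $t$. By $(\ast)$ for the first and third blocks of (1), $h^{2t+1}_{v,S}$ determines both $c^t_{v,S}$ and $C^t_v$.

Now apply $(\ast)$ to $h^{2t+2}_{v,S}$. The first block gives $c^t_{v,S}$ and $C^t_v$, and the second gives $N^t_{v,S}$. As the policy is edge-covering, the fourth gives

$$\{\!\{C^t_w:\ w\in\mathcal N_G(v),\ R\in\pi(G)\}\!\}.$$

This is $M^t_v$ with every multiplicity multiplied by $|\pi(G)|=|C^t_v|$, a number already recovered. So $h^{2t+2}_{v,S}$ determines all four entries of $c^{t+1}_{v,S}$.

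*(Pooling)* Let $L=T$ for DS-GNN and $L=2T$ for DSS-GNN. Use the readout $y_S=\sum_{v}h^L_{v,S}$. It determines the multiset of its summands, and hence $c^T_S$. Let $Y$ be the finite set of readouts occurring on $\mathcal F$, and use the DeepSets encoder

$$\sum_{S\in\pi(G)}\Phi_Y(y_S).$$

By Lemma 1, this output determines $\{\!\{y_S:S\in\pi(G)\}\!\}$, and hence $c^T_G$. This proves part 1.

*(Upper bound)* Consider a DS-GNN with any MPNN base encoder and $L$ layers. If the DS-WL color $c^\ell_{v,S}$ determines $h^\ell_{v,S}$, then $c^{\ell+1}_{v,S}=(c^\ell_{v,S},N^\ell_{v,S})$ determines both arguments of the next update, and hence $h^{\ell+1}_{v,S}$. By induction, $c^L_{v,S}$ determines $h^L_{v,S}$. Both pooling steps are functions of multisets, so $c^L_G$ determines the output. This proves part 2. ∎

**Proof of Corollary 1.** An MPNN is a DS-GNN for the policy $G\mapsto\{\!\{G\}\!\}$, under which DS-WL is WL. By Theorem 2(2), an MPNN therefore separates only pairs that WL separates. By Theorem 1 and Theorem 2(1), each such pair is separated by a network of the stated kind. So is the pair $C_6$, $2C_3$, which no MPNN separates. ∎

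### A.4 A remark on early stopping

The pseudocode of Bevilacqua et al. halts once a round splits no color class inside any subgraph. Their proofs, like ours, compare colors in arbitrary rounds. The following observation is not needed above, but shows that their theorems also hold with that halting rule.

Suppose either test halts after round $t+1$ with $c^{t+1}_G=c^{t+1}_H$. Match the members $S\in\pi(G)$ and $S'\in\pi(H)$ so that $c^{t+1}_S=c^{t+1}_{S'}$. Each round-$t$ color occurring in $S$ has a unique extension to round $t+1$ there, and it has the same unique extension in $S'$. Thus, on the disjoint union of $S$ and $S'$, the round-$t$ color of a node determines the multiset of round-$t$ colors of its neighbors. By induction, it determines the node's DS-WL color in every round. Since $c^t_S=c^t_{S'}$ for all matched pairs, DS-WL never separates $G$ from $H$.

With early stopping, then, both tests still separate every pair that DS-WL separates. Hence Theorem 1(1) for augmented policies, Theorem 1(2) and Theorem 2 all remain valid.
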